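# The duplicated diffusion at zero Lyapunov exponent: exact criteria for confluence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Richardson-Romberg extrapolation of ergodic Euler schemes is known to preserve the asymptotic variance when the duplicated diffusion, made of two solutions driven by one Brownian motion, has a unique invariant distribution. We determine when this happens for diffusions on $\mathbb R^d$ with smooth coefficients having bounded derivatives. We assume the parabolic Hörmander condition, an invariant distribution with full support and a mean-reverting condition. Uniqueness then holds if and only if the top Lyapunov exponent $\lambda$ satisfies $\lambda\le0$, and any two paths converge to each other almost surely if and only if $\lambda<0$. The main case is $\lambda=0$. No non-degeneracy is assumed on the two-point motion or on the linearized flow. As a by-product, any such flow which preserves its invariant distribution pathwise has a positive exponent.

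*Keywords:* duplicated diffusion; invariant distribution; Lyapunov exponent; synchronization; Hörmander condition; Richardson-Romberg extrapolation.

*AMS classification:* 60J60, 37H15, 60H10, 65C05.

## 1 Introduction

Since [16], Euler schemes with decreasing step have been used to compute the stationary regime of an $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t,\tag{1.1}$$
where $W$ is a $q$-dimensional Brownian motion. Pagès and Panloup [21] accelerate their mixed-step algorithm by combining two such schemes driven by the same $W$. This leads to the *duplicated diffusion* $(X^x_t,X^y_t)$. If $\nu$ is invariant for (1.1), its image $\nu_\Delta$ on the diagonal is invariant for the pair. They show that the extrapolation costs nothing in variance when $\nu_\Delta$ is the only invariant distribution. Section 3.5 of [21] asks when this is so.

Lemaire, Pagès and Panloup [18] call this property *weak confluence*. They speak of *pathwise confluence* when $X^x_t-X^y_t\to0$ a.s. for all $x,y$. They prove that weak confluence essentially always holds for $d=1$. For $d\ge2$ they give sufficient conditions and a counterexample.

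The natural quantity to consider is the top Lyapunov exponent $\lambda$. On a compact manifold, Baxendale and Stroock [4] and Baxendale [3] describe the two-point motion according to the sign of $\lambda$, including $\lambda=0$. They assume non-degeneracy of both the projectivized derivative and the two-point motion. Without these assumptions, $\lambda<0$ gives finitely many clusters [17]. To obtain a single one, [9], [20] and [11] add conditions that bring any two points together. For isotropic flows, the case $\lambda=0$ is treated in [8] by reduction to a one-dimensional distance process.

The aim of this paper is to settle the critical case on $\mathbb R^d$ with assumptions on the one-point motion only. Under the conditions (H) and (S) of Section 2 (smoothness, Hörmander's condition, full support, mean reversion), we obtain the following picture.

| | $\nu_\Delta$ unique | $X_t^x-X_t^y\to0$ in probability, all $x,y$ | $X_t^x-X_t^y\to0$ a.s., all $x,y$ |
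|---|---|---|---|
| $\lambda<0$ | yes | yes | yes |
| $\lambda=0$ | yes | yes | no |
| $\lambda>0$ | no | no | no |

The last line follows quickly from Pesin's formula. The middle line is the difficult one. There is no stable manifold theorem to start from, the derivative may be reducible, and the statement is false on a cylinder, where a neutral direction can be an isometric one.

The proof has two parts. We first split the flow into a tower of irreducible steps, and use the contractibility of $\mathbb R^d$ to exclude symmetries and isometric steps. On each step, the logarithm of the derivative along a minimal invariant subbundle is then a martingale, up to a linear drift and a bounded error. At zero drift, a small ball keeps shrinking during a time of *infinite mean*. Recurrence times have *finite* mean, and this comparison replaces local stability.

Several tools are borrowed. The description of leaf closures follows Molino [19], and the spectral sequence argument goes back to Borel and Serre [7]. Martingale approximation is classical for products of random matrices (see [5]). The use of ladder times in Section 7 comes from the critical affine recursion [1].

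Section 2 collects the background and Section 3 states the results. Sections 4 and 5 contain the geometric and the probabilistic part. Sections 6 and 7 prove the two theorems.

## 2 Background and Notations

### 2.1 Notations and assumptions

▷ Let $\sigma_1,\dots,\sigma_q$ be the columns of $\sigma$ and $\sigma_0$ the Stratonovich drift. We write $\mathcal A$ and $(P_t)$ for the generator and the semi-group of (1.1), and $(Q_t)$ for the duplicated semi-group. We assume throughout:

**(H)** (i) $b$ and $\sigma$ are $C^\infty$, with bounded derivatives of every order $\ge1$.
(ii) The fields $\sigma_1,\dots,\sigma_q$ and their iterated brackets with $\sigma_0,\dots,\sigma_q$ span $\mathbb R^d$ at every point.
(iii) There is an invariant distribution $\nu$ with support $\mathbb R^d$.

**(S)** For every $\varepsilon\in(0,1)$, there are $\alpha,\beta>0$ and a $C^2$ function $V\ge1$, tending to $+\infty$ at infinity, such that $\mathcal AV\le\beta-\alpha V^{1-\varepsilon}$.

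Assumption $(\mathbf S_{a,\infty})$ of [21] implies (S) for every $a\in(0,1]$: take a large power of its Lyapunov function. If $\sigma\sigma^*$ is everywhere invertible, (H)(i) and (S) imply (H)(ii) and (H)(iii).

▷ Let $\varphi_t(x)=X^x_t$ be the stochastic flow. For all $T,r>0$ (see [14]),
$$\sup_x\mathbb E\sup_{t\le T,\,|z-x|\le1}\big(\|\nabla\varphi_t(z)\|+\|\nabla\varphi_t(z)^{-1}\|+\|\nabla^2\varphi_t(z)\|\big)^r<\infty.\tag{2.1}$$
The top exponent is $\lambda=\lim t^{-1}\log\|\nabla\varphi_t(x)\|$, the limit holding $\nu\otimes\mathbb P$-a.s.

▷ Set $\mathcal V=\{\sigma_0+\sum_ju_j\sigma_j:u\in\mathbb R^q\}$. These fields are complete. Their flows generate a group $G$, and their flows at nonnegative times generate a semi-group $G^+$. Maps and vector fields act diagonally on tuples.

▷ The *Poisson times* are the jump times of a rate-one Poisson process independent of $W$. The kernel of $X$ sampled at these times is $\Pi=\int_0^\infty e^{-t}P_t\,dt$.

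### 2.2 Ergodicity and return times

By the support theorem [25], the law of the $n$-point motion from $z$ at the first Poisson time has support $\overline{G^+z}$. The same holds when derivatives of the flow are adjoined. Thus supports of invariant distributions are $G^+$-invariant, and the flow a.s. maps a closed $G^+$-invariant set into itself. We refer to [13] for the orbit theorem and the theorems of Chow and Krener.

**LEMMA 2.1.** *For every $T>0$, $\nu$ is the only invariant distribution of $P_T$, and $P_T(x,\cdot)\ll\nu$ for all $x$. The ergodic theorem holds from every starting point, and $G^+$ acts transitively on $\mathbb R^d$.*

*Proof.* By [15], $P_T$ has a jointly continuous density, so it is strong Feller. If $\nu(A)=0$, then $P_T1_A$ vanishes $\nu$-a.e., hence everywhere. If $P_T1_A=1_A$ $\nu$-a.e., then $P_T1_A$ is continuous and $\{0,1\}$-valued, hence constant. This gives all claims but the last, and shows that $G^+x$ is dense. By Krener's theorem, the set of points from which $y$ is reachable has nonempty interior. It therefore meets $G^+x$. □

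Fix $r\ge2$ and take $V$ from (S) with $\varepsilon=1/r$. Dynkin's formula gives $\Pi V+\alpha\Pi V^{1-\varepsilon}\le V+\beta$. Hence $\tilde V=V+\alpha V^{1-\varepsilon}$ satisfies
$$\Pi\tilde V\le\tilde V-\alpha'\tilde V^{1-\varepsilon}+\beta.\tag{2.2}$$
The sum $\sum_i\tilde V(z_i)$ satisfies an inequality of the same type for the sampled $n$-point motion. By [12], the number $\varrho$ of steps needed to return to a large enough compact set satisfies
$$\mathbb E_z\varrho^r\le C\textstyle\sum_i\tilde V(z_i).\tag{2.3}$$

**LEMMA 2.2.** *Let $\mathcal Y\subset(\mathbb R^d)^n$ be closed and $G^+$-invariant. Let $\mathcal T\subset\mathcal Y$ be relatively open and meet every $G^+$-orbit in $\mathcal Y$. For each $j$, the index of the $j$-th visit to $\mathcal T$ at Poisson times has moments of all orders, locally uniformly in the starting point.*

*Proof.* The probability of entering $\mathcal T$ in one step is positive and lower semi-continuous on $\mathcal Y$. It is thus bounded below on compact sets. Conclude by (2.3) and geometric trials. □

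## 3 Main results

### 3.1 Weak and pathwise confluence

**THEOREM 3.1.** *Assume (H) and (S). The following are equivalent.*

*(a) $\lambda\le0$.*

*(b) For some (equivalently, every) $T>0$, $\nu_\Delta$ is the only invariant distribution of $Q_T$.*

*(c) For all $x,y$, $X^x_t-X^y_t\to0$ in probability.*

*(d) The stationary solution $(X_t)_{t\in\mathbb R}$ is strong: $X_0$ is a measurable function of the increments of $W$ before time $0$.*

**THEOREM 3.2.** *Assume (H) and (S). The diffusion is pathwise confluent if and only if $\lambda<0$.*

### 3.2 Consequences

Theorem 3.3 of [21] is a central limit theorem for the extrapolated algorithm. With consistent Brownian increments it assumes (b), and Proposition 3.3 of [21] then identifies the variance.

**COROLLARY 3.1.** *Assume (H) and the other hypotheses of [21, Theorem 3.3]. With consistent increments, its uniqueness assumption holds if and only if $\lambda\le0$. In that case the extrapolated and the original algorithms have the same asymptotic variance.*

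The case $\lambda=0$ also gives a criterion for chaos. Classical criteria such as [2] require one to rule out invariant structures of the derivative first.

**COROLLARY 3.2.** *Assume (H) and (S). If $X^x_t-X^y_t$ fails to tend to $0$ in probability for one pair $(x,y)$, then $\lambda>0$. In particular, $\lambda>0$ if the maps $\varphi_t$ a.s. preserve $\nu$.*

Indeed, in the last case $\nu\otimes\nu$ is invariant for $(Q_t)$.

**REMARK 3.1.** By Itô's formula and the ergodic theorem, $\lambda\le\nu(\Lambda)$, where
$$\Lambda=\sup_{|v|=1}\Big(\langle\nabla b\,v,v\rangle+\sum_{j=1}^q\big(\tfrac12|\nabla\sigma_jv|^2-\langle\nabla\sigma_jv,v\rangle^2\big)\Big).$$
Under (H) and (S), the averaged and non-strict condition $\nu(\Lambda)\le0$ therefore gives weak confluence.

**REMARK 3.2.** All three regimes occur. For $c>0$, consider
$$dX^1=-cX^1dt+\cos X^2\,dW^1+\sin X^2\,dW^2,\qquad dX^2=-cX^2dt+\cos X^1\,dW^3+\sin X^1\,dW^4.$$
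The angle $\vartheta$ of a tangent vector is an elliptic diffusion independent of $c$. One finds $\lambda=c_0-c$, where $c_0>0$ is the stationary mean of $\frac12\cos^22\vartheta$.

**REMARK 3.3.** Condition (H)(ii) cannot be dropped even at one point. Let $J$ be the rotation by $\pi/2$ in $\mathbb R^2$, and consider this variant of the counterexample of [21]:
$$dX=\frac{1-|X|^2}{1+|X|^2}X\,dt+X\circ dW^1+JX\circ dW^2.$$
It is elliptic outside the origin and satisfies the other assumptions, with $\lambda=0$. Yet the angle between two solutions is constant. The same example shows that Theorem 3.1 fails for elliptic diffusions on a cylinder.

## 4 Factors of the diffusion

A *factor* is a surjective submersion $p:\mathbb R^d\to M$ onto a contractible manifold, under which every $\sigma_j$ projects to a vector field. We keep the notations $\mathcal V,G,G^+$ on $M$, where $G^+$ is still transitive. The closed set $\{p(x)=p(x')\}$ is $G^+$-invariant, so $\varphi_t$ projects to a flow $\psi_t$. By Lemma 2.1, the Cesàro means of its one-point laws converge to $\nu_M=p_*\nu$ from every point. Geometric objects are called *invariant* when they are $G$-invariant.

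By the orbit theorem, the fields $g^*Y$, with $g\in G$ and $Y\in\mathcal V$, span $TM$. Composing their flows gives a *local section* at any $x$. This is a smooth family $g_z\in G$, for $z$ near $x$, with $g_x=\mathrm{id}$ and $g_zx=z$. In particular, invariant fields of subspaces or of scalar products are smooth.

Let $\mathfrak g$ be the Lie algebra generated by $\{g^*Y:g\in G^+,\ Y\in\mathcal V\}$. It spans $TM$. Set $\mathfrak h_x=\{Y\in\mathfrak g:Y(x)=0\}$.

**LEMMA 4.1.** *Let $z\in M^n$ and let $U\subset M$ be open. If no point of $G^+z$ has two coordinates in $U$, then $n\,\nu_M(U)\le1$.*

*Proof.* Almost surely $\sum_i1_U(\psi_tz_i)\le1$ for all $t$. Take Cesàro means of the expectations. □

### 4.1 Invariant foliations

**LEMMA 4.2.** *(i) The quotient map of an invariant equivalence relation with closed classes is a smooth fibre bundle.*

*(ii) The leaves of an invariant foliation $\mathcal F$ are closed, embedded and contractible, and $M/\mathcal F$ is a factor.*

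*Proof.* (i) The stabilizer in $G$ of a class $F$ acts transitively on $F$. A locally compact set which is homogeneous under ambient smooth diffeomorphisms is a smooth submanifold [23, 26]. Locally, the relation is the image of $U\times F$ under $(z,y)\mapsto(z,g_zy)$. It is thus a closed submanifold of $M\times M$ which submerses onto $M$. By Godement's criterion [24], the quotient is a manifold and the quotient map is a submersion. The maps $g_z$ trivialize it locally.

(ii) Let $L_x$ be the leaf of $x$. If $x_n\in L_x$ tends to $y$, a local section at $y$ gives points $g_{x_n}^{-1}x\in L_y$ tending to $x$. So the closures of the leaves form an invariant partition. By (i), they are the fibres of a bundle $F\to M\to B$.

Since $F$ is connected, $B$ is simply connected. Over any field, let $i$ and $j$ be the top degrees in which $B$ and $F$ have nonzero homology. The corner term $H_i(B)\otimes H_j(F)$ of the Serre spectral sequence survives. As $M$ is contractible, $i=j=0$. So $B$ is acyclic and simply connected, hence contractible. By the homotopy exact sequence, $F$ is contractible too.

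It remains to show that $F$ is a single leaf. Let $\mathfrak a\subset\mathfrak g$ consist of the fields tangent to $F$, and let $\mathfrak n\subset\mathfrak a$ be the ideal of those tangent to $\mathcal F$ along $F$. A field of $\mathfrak g$ which is tangent to an invariant foliation at one point is tangent to it along the whole leaf. Since the leaves are dense in $F$, evaluation gives an isomorphism $\mathfrak a/\mathfrak n\to T_yF/T_y\mathcal F$ for each $y\in F$.

The inverses define an $\mathfrak a/\mathfrak n$-valued form $\omega$ on $F$ with kernel $T\mathcal F$. It satisfies $d\omega(Y,Y')=-[\omega(Y),\omega(Y')]$. As $F$ is simply connected, $\omega$ is the pull-back of the Maurer-Cartan form by a map from $F$ to a Lie group. This map is constant on a dense leaf, so $\omega=0$. □

**LEMMA 4.3.** *(i) Let $G$ act on $TM$, on a Grassmann bundle of $TM$, or on the frames of an invariant subbundle. The tangent spaces to the orbits consist of the values of the lifts of $\mathfrak g$.*

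*(ii) Let $e$ be a vector or a subspace of $T_xM$ at which the lifts of $\mathfrak h_x$ vanish. Then $e$ extends to an invariant section.*

*(iii) If $\mathfrak k$ is a subalgebra with $\mathfrak h_x\subset\mathfrak k\subset\mathfrak g$, then $\mathfrak k(x)$ is the tangent space at $x$ of an invariant foliation.*

*Proof.* (i) For $g\in G^+$ we have $g^*\mathfrak g\subset\mathfrak g$. So $g^*$ injects the 1-jets of $\mathfrak g$ at $gx$ into those at $x$. By transitivity of $G^+$, these spaces have equal dimensions. They are therefore permuted by all of $G$. Lifts depend only on 1-jets, and the orbit theorem concludes.

(ii) By (i), the orbit of $e$ projects onto $M$ by a local diffeomorphism. Local sections show that this is a covering. It is connected, hence one-sheeted.

(iii) Since $[\mathfrak h_x,\mathfrak k]\subset\mathfrak k$, (ii) extends $\mathfrak k(x)$ to an invariant subbundle. If two fields $Y,Y'$ agree at a point with two fields $N,N'$, then $[Y-N,Y'-N']$ vanishes there. At that point,
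$$[Y,Y']+[N,N']=[Y,N']+[N,Y'].\tag{4.1}$$
Given sections $N,N'$ of the subbundle, choose $Y,Y'\in\mathfrak k$ agreeing with them at $x$. Then (4.1) gives $[N,N'](x)\in\mathfrak k(x)$. By invariance, the subbundle is involutive everywhere. □

### 4.2 Absence of symmetries

**LEMMA 4.4.** *If $\mathfrak h_x=\mathfrak h_y$, then $x=y$.*

*Proof.* We first show that no $v\ne0$ in $T_zM$ satisfies $\nabla Y(z)v=0$ for all $Y\in\mathfrak h_z$. Otherwise Lemma 4.3 gives a nowhere vanishing invariant vector field, which is complete by homogeneity. Its flow commutes with the $\sigma_j$, so it preserves $\nu_M$. By Lemma 4.2 its orbits are closed embedded lines. This contradicts Poincaré's recurrence theorem.

Let $\mathcal R=\{(x,y):\mathfrak h_x=\mathfrak h_y\}$. This equivalence relation is $G^+$-invariant, because $g^*\mathfrak g\subset\mathfrak g$ and all $\mathfrak h_x$ have the same codimension. It is closed, being the set where $\mathfrak g$ has rank $\dim M$ on $M\times M$.

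Suppose that pairs $(x_n,y_n)\in\mathcal R$ with $x_n\ne y_n$ tend to $(z,z)$, with limiting direction $v$. Any $Y\in\mathfrak h_z$ can be corrected by a vanishingly small combination of fixed elements of $\mathfrak g$ so as to vanish at $x_n$. It then vanishes at $y_n$. In the limit $\nabla Y(z)v=0$, which is impossible.

So some nonempty open set $U$ contains no two distinct equivalent points. By Lemma 4.1, the classes are finite. Each $g\in G^+$ injects the class of $x$ into that of $gx$. By transitivity, the classes have a common size and $\mathcal R$ is $G$-invariant.

By Lemma 4.2(i), $M\to M/\mathcal R$ is a finite covering, and it is the universal one. Its group acts freely on a contractible manifold. This group is trivial, because $\mathbb Z/m$ with $m\ge2$ has nonzero cohomology in arbitrarily high degrees. □

### 4.3 Invariant sets of tuples

An invariant foliation is called *minimal* if it has the least possible positive dimension. It may have $M$ as its only leaf.

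**PROPOSITION 4.1.** *Let $\mathcal F$ be minimal, $L$ a leaf and $n\ge2$. Let $K\subset M^n$ be nonempty, closed and $G^+$-invariant, each of its tuples consisting of distinct points of one leaf. Then there is a countable set $\mathcal C\subset K\cap L^n$ such that no open set $O\subset L$ has both of the following properties:*

*(1) every tuple of $K\cap L^n$ has at most one coordinate in $O$;*

*(2) every tuple of $\mathcal C$ has a coordinate in $O$.*

*Proof.* Let $\Sigma\subset K$ be a submanifold of $M^n$ of maximal dimension. Every $Y\in\mathcal V$ is tangent to $\Sigma$, since otherwise its forward flow would sweep out a larger submanifold of $K$. The same applies to $g\Sigma$ for $g\in G^+$. So $\mathfrak g$ is tangent to $\Sigma$, and the coordinate maps $\pi_i:\Sigma\to M$ are submersions.

By transitivity, countably many such $\Sigma$ have first projections covering $M$. For each of them, $\Sigma_L=\Sigma\cap L^n$ is a manifold and each $\pi_i:\Sigma_L\to L$ is a submersion. Let $\mathcal C$ be the union of countable dense subsets of these $\Sigma_L$.

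Suppose that $O$ satisfies (1) and (2). On each $\Sigma_L$, the open sets $\pi_i^{-1}(O)$ are disjoint, and their closures $F_i=\pi_i^{-1}(\overline O)$ cover $\Sigma_L$. In particular $\overline O$ is neither empty nor equal to $L$. As $L$ is connected, we can choose $\Sigma$ so that $\partial F_1=\pi_1^{-1}(\partial\overline O)$ is nonempty.

Put $I(z)=\{i:z\in F_i\}$. A point $z\in F_i$ lies in $\partial F_i$ exactly when $|I(z)|\ge2$. Choose $z$ with $|I(z)|\ge2$ as small as possible, and take $i\ne j$ in $I(z)$. For $z'$ near $z$ we have $I(z')\subset I(z)$, so $I(z')$ is a singleton or equals $I(z)$. Hence
$$\partial F_i=\partial F_j\quad\text{near }z.\tag{4.2}$$

Let $\mathfrak m$ be the Lie algebra of germs at $z$ generated by the sections of $\ker d\pi_i$ and $\ker d\pi_j$ on $\Sigma$. It is tangent to $\Sigma_L$, and $[\mathfrak g,\mathfrak m]\subset\mathfrak m$. By (4.1), $\mathfrak k=\{Y\in\mathfrak g:Y(z)\in\mathfrak m(z)\}$ is a subalgebra. It contains $\mathfrak h_{z_i}$ and $\mathfrak h_{z_j}$.

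By Lemma 4.4, $\mathfrak k(z_i)$ is a nonzero subspace of $T_{z_i}L$. By Lemma 4.3(iii) and minimality, it equals $T_{z_i}L$. Since $\mathfrak m(z)\supset\ker d\pi_i$, we get $\mathfrak m(z)=T_z\Sigma_L$.

By (4.2), the local flows of the generators of $\mathfrak m$ preserve $\partial F_i$ near $z$. Chow's theorem then shows that $\partial F_i$ has nonempty interior in $\Sigma_L$. This is impossible for the boundary of a closed set. □

## 5 The derivative along a minimal subbundle

Fix a factor $M$ of positive dimension and a minimal foliation $\mathcal F$. Let $E\subset T\mathcal F$ be an invariant subbundle of least positive rank. Its iterated brackets span an invariant involutive subbundle, which must be $T\mathcal F$.

A subquotient of $TM$ by invariant subbundles pulls back to a subquotient of $T\mathbb R^d$. It thus has a top exponent $\lambda(\cdot)\le\lambda$. This exponent can be computed along the visits of $X$ to a ball, hence with any continuous norm.

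Let $\mathcal P$ be the $G$-orbit of a frame of $E$. Local sections make it a principal bundle over $M$, whose group $H$ is a Lie subgroup of the linear group. Since $M$ is contractible, $\mathcal P\simeq M\times H$, and $H$ is connected. It is irreducible by the choice of $E$. In this trivialization of $E$, the matrix of $\nabla\psi_t|_E$ lies in $H$.

Choose a Riemannian metric on $M$ which makes the trivializing frame orthonormal. On each leaf, let $\rho$ be the infimum of the lengths of curves tangent to $E$, and let $B(y,r)$ denote its open balls. We have $\rho\ge\mathrm{dist}$. By Chow's theorem and local sections, for each $r>0$,
$$\{\rho<r\}\text{ is a neighbourhood of the diagonal among the pairs lying in one leaf.}\tag{5.1}$$

### 5.1 An induced chain

Let $\hat D$ be a closed ball of $\mathbb R^d$ and $D=p(\hat D)$. Start from $y\in D$, and let $T_1<T_2<\cdots$ be the Poisson times at which $\psi_t(y)\in D$, with $T_0=0$. Let $\mathcal G_n$ be the past of all the noise at $T_n$, and let $\Phi_n$ be the flow from $T_{n-1}$ to $T_n$. Set
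$$y_n=\psi_{T_n}(y),\quad a_n=\nabla\Phi_n(y_{n-1})|_E,\quad A_{k,n}=a_n\cdots a_{k+1},\quad A_n=A_{0,n},\quad\ell_n=\log\|A_n\|.$$
All constants below are uniform in $y\in D$.

**LEMMA 5.1.** *(i) The kernel of $(y_n)$ dominates a fixed nonzero measure.*

*(ii) There are $\mathcal G_n$-measurable variables $\Gamma_n\ge\max(\|a_n\|,\|a_n^{-1}\|)$ such that all conditional moments of $\log\Gamma_n$ given $\mathcal G_{n-1}$ are bounded, and*
$$\big\|\nabla\Phi_n(z)|_E-a_n\big\|\le\Gamma_n\,\mathrm{dist}(z,y_{n-1})\quad\text{whenever }\mathrm{dist}(z,y_{n-1})\le1/\Gamma_n.$$

*(iii) The law of $(y_1,a_1)$ is not singular with respect to the product of volume and Haar measure.*

*Proof.* (i) The density of $P_1$ is bounded below on some product $U_1\times U_2$ of balls. By compactness, there are $c,s_0>0$ such that each $x\in\hat D$ satisfies $P_s(x,U_1)\ge c$ for some $s\le s_0$. Since $\Pi\ge e^{-s-1}P_{s+1}\Pi$, we get $\Pi(x,\cdot)\ge c'\int_{U_2}\Pi(x',\cdot)\,dx'$. This measure charges $\hat D$.

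(ii) Call a map $\Gamma$-*tame* at a point if, on the ball of radius $1/\Gamma$ around it, its first two derivatives and the inverse of its derivative are bounded by $\Gamma\ge2$. A composition of tame maps of $\mathbb R^d$ is tame, with constant the cube of the product of the constants. Local inversion changes the constant polynomially. So does projection by $p$, when the initial and final points lie in fixed compact sets.

Fix $r$, and lift $y$ to $x\in\hat D$. By Lemma 2.2, $T_1$ and its Poisson index have all moments. By (2.2), $\mathbb E\tilde V(X^x_{T_1})\le C$. At time $T_1$, start a second solution from a measurably chosen lift of $y_1$ in $\hat D$. Let $T'$ be the next Poisson time at which the two solutions lie together in the compact set of (2.3). Then $\mathbb ET'^r\le C$.

Cut time into unit intervals and apply (2.1) along each solution. The maps $\psi_{0,T'}$ and $\psi_{T_1,T'}$ are then tame at $y$ and $y_1$, with constants whose logarithms are bounded in $L^r$. So is $\Phi_1$, which locally equals $\psi_{T_1,T'}^{-1}\circ\psi_{0,T'}$. Its best tameness constant does not depend on $r$. Take for $\Gamma_1$ a suitable multiple of a power of it, and use the Markov property.

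(iii) Consider the maps $s\mapsto e^{s_mY_m}\cdots e^{s_1Y_1}(y,\mathrm{id})\in\mathcal P$, with $Y_i\in\mathcal V$ and $s_i>0$. Choose one which attains the largest possible rank, at a point $s^0$. Near $s^0$, its image is a submanifold. By maximality, $\mathcal V$ is tangent to all the $G^+$-translates of this submanifold, so $\mathfrak g$ is tangent to it. By Lemma 4.3(i), the map is a submersion at $s^0$. After composing with an element of $G^+$, we may assume that its value lies over $\operatorname{int}D$.

Let $\Psi(s)$ be the endpoint of the lifted equation which, on $[i-1,i]$, has drift $s_iY_i$ and noise $\sqrt{s_i}\sum_j\sigma_j\circ dW^j$. By scaling and the Cameron-Martin theorem, its law is equivalent to that of the lifted diffusion at time $\sum_is_i$.

Apply the support theorem, at the zero control, to the solution and its $s$-derivative. With positive probability, $\Psi$ is a submersion at $s^0$ with value over $\operatorname{int}D$. Submersions pull null sets back to null sets. By Fubini's theorem, the law at the first Poisson time has a nonzero absolutely continuous part over $\operatorname{int}D$. □

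### 5.2 Martingale approximation

**LEMMA 5.2.** *For a unit vector $v$, put $U_n=\log(\|A_n\|/|A_nv|)$. All moments of $\sup_nU_n$ are bounded, uniformly in $v$.*

*Proof.* Given the sequence $(y_j)$, the $a_j$ are independent. Let $f_j$ be the density of the absolutely continuous part of the conditional law of $a_j$, and let $H_0\subset H$ be compact. By splitting, mark step $j$ as *good*, in such a way that on this event $a_j$ has conditional density $\min(f_j,1)1_{H_0}$. If $H_0$ is large, Lemma 5.1(i) and (iii) show that the first good index has an exponential tail.

For unit vectors $u,w$, the function $h\mapsto\langle u,hw\rangle$ is analytic on the connected group $H$. It is not identically zero, by irreducibility. By compactness, its order of vanishing on $H_0$ is uniformly bounded. Van der Corput's sublevel estimate gives $\eta>0$ such that
$$\mathrm{Haar}\{h\in H_0:|\langle u,hw\rangle|\le\delta\}\le C\delta^\eta.$$
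For $k\le n$, condition on $(y_j)$ and on the $a_j$ with $j\ne k$. Take for $u$ a top right singular vector of $A_{k,n}$. This yields
$$\mathbb P\big(k\text{ is good},\ |A_nv|\le\delta\|A_{k,n}\|\,|A_{k-1}v|\big)\le C\delta^\eta.\tag{5.2}$$

Let $k_0=\lfloor\sqrt s\rfloor$. Outside an event of probability $O(s^{-r})$ for every $r$, some $k\le k_0$ is good and $\sum_{j\le k_0}\log\Gamma_j\le s/4$. If $n\le k_0$, this gives $U_n\le s/2$. Otherwise it gives $\|A_n\|\le e^{s/2}\|A_{k,n}\||A_{k-1}v|$, and we apply (5.2) with $\delta=e^{-s/2}$. So the moments of $U_n$ are bounded uniformly in $n$.

Set
$$\Xi_{k,n}=\|A_{k,n}\|\,\|A_k\|/\|A_n\|\ge1.$$
Apply the bound just proved after step $k$, to a top left singular vector of $A_k$. It gives $\mathbb E[\log\Xi_{k,n}|\mathcal G_k]\le C$. Since $U_k\le U_n+\log\Xi_{k,n}$, we have $U_k\le C+\mathbb E[U_n|\mathcal G_k]$ for $k\le n$. Doob's inequality concludes. □

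In particular, $\sup_n\log\Xi_{k,n}$ has bounded conditional moments given $\mathcal G_k$.

**LEMMA 5.3.** *There are a number $\kappa$, with the sign of $\lambda(E)$, and a martingale $(Z_n)$ such that $|\ell_n-n\kappa-Z_n|\le C_0$. The increments $\Delta Z_n$ have bounded conditional moments. If $\kappa=0$, then $\mathbb E[(\Delta Z_n)^2|\mathcal G_{n-1}]\ge c>0$.*

*Proof.* Let $e_n(y)=\mathbb E_y\ell_n$. By Lemma 5.2,
$$\big|\mathbb E[\ell_{n+m}|\mathcal G_n]-\ell_n-e_m(y_n)\big|\le C.\tag{5.3}$$
With Lemma 5.1(i), this gives $\operatorname{osc}e_{m+1}\le C+(1-c)\operatorname{osc}e_m$. So the oscillations are bounded. By (5.3), $e_n(y)$ is then additive in $n$ up to a bounded error. Hence $|e_n-n\kappa|\le C$ for some $\kappa$.

For $m\ge n$, the variable $\mathbb E[\ell_m-m\kappa|\mathcal G_n]$ is therefore within $C_0$ of $\ell_n-n\kappa$. Weak $L^2$ limits along a diagonal subsequence in $m$ define $(Z_n)$, and $|\Delta Z_n|\le\log\Gamma_n+C$. Thus $\ell_n/n\to\kappa$ a.s. Since $T_n/n\to1/\nu_M(D)$, we get $\kappa=\lambda(E)/\nu_M(D)$.

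For the last claim, fix $x\in\operatorname{int}D$ and consider the semi-group of matrices
$$\mathcal S=\{\nabla g(x)|_E:g\in G^+,\ gx=x\}.$$
A subspace or a scalar product preserved by $\mathcal S$ can be transported to any point by $G^+$. The result does not depend on the path, since any path can be closed into a loop. One obtains in this way an invariant field. In particular, $\mathcal S$ is irreducible.

Suppose that all elements of $\mathcal S$ have spectral radius $1$. An irreducible semi-group of invertible matrices with this property preserves a scalar product [22, Corollary 1]. So $E$ has an invariant metric. The associated leaf distance $\rho'$ is invariant and satisfies (5.1).

Leaves are contractible of positive dimension, hence not compact. By homogeneity, the $\rho'$-balls of some fixed radius $\delta$ are relatively compact. A leaf thus contains arbitrarily many $\delta$-separated points, and these remain separated under $G^+$. In view of (5.1), this contradicts Lemma 4.1.

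So $\mathcal S$ either contains matrices of arbitrarily small norm or is unbounded. In the second case, irreducibility makes every nonzero orbit unbounded. Put $C_1=2C_0+1$. For each $y\in D$ and each unit $v$, the support theorem gives
$$\mathbb P_y\big(\|a_1\|<e^{-C_1}\text{ or }|a_1v|>e^{C_1}\big)>0.$$
Indeed, this is realized by an open event at the first Poisson time. By lower semi-continuity and compactness, the bound is uniform. Apply it at step $n$, to a top left singular vector of $A_{n-1}$. On the resulting event $|\ell_n-\ell_{n-1}|>C_1$, so $|\Delta Z_n|>1$ when $\kappa=0$. □

**LEMMA 5.4.** *Let a martingale $Z$ start at $0$, with increments whose conditional variances are bounded below and whose conditional fourth moments are bounded above. For $R\ge1$ and $t\ge R^6$, the first passage time $\tau_R$ above $R$ satisfies $\mathbb P(\tau_R>t)\le Ct^{-1/6}$.*

*Proof.* Let $s=t^{1/3}$, let $\varsigma$ be the exit time of $[-s,R]$, and put $u=\mathbb E(\varsigma\wedge n)$. Then $\mathbb E\max_{k\le\varsigma\wedge n}(\Delta Z_k)^4\le Cu$, so $cu\le\mathbb EZ_{\varsigma\wedge n}^2\le2s^2+C\sqrt u$. Hence $\mathbb E\varsigma\le Cs^2$ and $\mathbb E|\Delta Z_\varsigma|\le C\sqrt s$. Optional stopping gives $s\,\mathbb P(Z_\varsigma<-s)\le R+C\sqrt s$. Therefore $\mathbb P(\tau_R>t)\le Cs^{-1/2}+Cs^2/t$. □

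### 5.3 From the derivative to small balls

Let $A_n(z)$ be the matrix of $\nabla\psi_{T_n}(z)|_E$, the times $T_n$ being those of $y$.

**LEMMA 5.5.** *Suppose that $\Gamma_k\le b_k$ and $\Xi_{k,m}\le b_kc_m$ for $1\le k\le m\le n$, where $c_0,\dots,c_n\ge1$. Suppose also that*
$$4r\sum_{k=1}^nb_k^3c_{k-1}^2\|A_{k-1}\|\le\delta\le1.$$
*Then $\|A_m(z)-A_m\|\le\delta c_m\|A_m\|$ for all $z\in B(y,r)$ and $m\le n$.*

*Proof.* We use induction on $m$. For $k\le m$, we have $\|A_{k-1}(\cdot)\|\le2c_{k-1}\|A_{k-1}\|$ on the ball. Integrating along curves tangent to $E$,
$$\rho\big(\psi_{T_{k-1}}z,y_{k-1}\big)<2rc_{k-1}\|A_{k-1}\|\le1/\Gamma_k.$$
Now
$$A_m(z)-A_m=\sum_{k\le m}A_{k,m}\big(\nabla\Phi_k(\psi_{T_{k-1}}z)|_E-a_k\big)A_{k-1}(z).$$
Apply Lemma 5.1(ii) and the bound $\|A_{k,m}\|\|A_{k-1}\|\le\Gamma_k\Xi_{k,m}\|A_m\|$. The $k$-th term has norm at most $4rb_k^3c_{k-1}^2\|A_{k-1}\|\cdot c_m\|A_m\|$. □

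The next statement is our substitute for local stability.

**PROPOSITION 5.1.** *Assume $\lambda\le0$. There are $r_0>0$, a deterministic sequence $\eta_n\to0$ and, for each $y\in D$, a stopping time $\tau$ with $\mathbb E_y\tau=\infty$, such that*
$$\psi_{T_n}\big(B(y,r)\big)\subset B(y_n,\eta_nr)\qquad\text{for all }r\le r_0\text{ and }n<\tau.$$

*Proof.* Let $R$ be large, $\theta=1/20$ and $w_n=\exp((n+R)^\theta)$. Define
$$\mathcal B_n=\{\Gamma_n>w_n\}\cup\{\max_{k\le n}\Xi_{k,n}>w_n\}.$$
By Lemmas 5.1 and 5.2, $\mathbb P(\mathcal B_n)\le C(n+R)^{-6}$. Let $\tau$ be the first $n\ge1$ at which $\mathcal B_n$ occurs or $\|A_n\|>e^Rw_{n+1}^{-6}$.

For large $R$ we have $e^Rw_1^{-6}\ge1$ and $\sum_kw_k^{-1}\le1$. For $n<\tau$, Lemma 5.5 applies with $b_k=c_k=w_k$, $\delta=1$ and $r\le r_0=e^{-R}/4$. It gives the inclusion with $\eta_n=2e^Rw_n^{-5}$. It remains to show that $\mathbb E\tau=\infty$. Recall that $\kappa\le0$.

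If $\kappa<0$, crossing the boundary at time $n$ forces $Z_n-Z_0\ge c(n+R)$. By Burkholder's inequality, this has probability at most $Cn^2(n+R)^{-4}$. Summing over $n$ gives $\mathbb P(\tau<\infty)\le C/R<1$.

If $\kappa=0$, then $\tau$ is at most the first passage time of $Z-Z_0$ above $R+2C_0$. By Lemma 5.4, $\mathbb E(\tau+1+R)^\theta\le CR^{6\theta}$. Moreover,
$$\sum_n\mathbb P(\mathcal B_n)\le\tfrac12,\qquad\sum_n\mathbb E[|\ell_n|;\mathcal B_n]\le C\sum_nn(n+R)^{-3}\le C.$$
Suppose that $\mathbb E\tau<\infty$. Optional stopping then applies, and
$$2C_0\ge\mathbb E\ell_\tau\ge R/2-CR^{6\theta}-C.$$
This is false for large $R$. □

## 6 Proof of Theorem 3.1

Call a factor *weakly confluent* if every invariant distribution of its two-point semi-group is carried by the diagonal $\Delta$. The tuples with a repeated coordinate form an absorbing set. Hence the restriction of an invariant distribution to the tuples of distinct points is again invariant.

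### 6.1 A nonpositive exponent implies weak confluence

Assume that $\lambda\le0$ and that $\mathbb R^d$ is not weakly confluent. Choose a factor $M$ of least dimension which is not weakly confluent, and use the notations of Section 5. The factor $M/\mathcal F$ is weakly confluent. So every invariant distribution of an $n$-point motion on $M$ is carried by tuples lying in one leaf.

By (5.1), there is a nonempty open set $U\subset D$ in which any two points of one leaf satisfy $\rho<r_0$.

*Step 1: every invariant distribution $m$ of the two-point motion satisfies $m(U^2\setminus\Delta)=0$.*

Otherwise $m$ charges $A=\{(y,z)\in U^2:\mathrm{dist}(y,z)>\delta\}$ for some $\delta>0$. Choose $n_0\ge1$ such that $\eta_nr_0\le\delta$ for $n\ge n_0$. Start the sampled two-point motion from $m(\cdot|A)$. It can visit $A$ only at the times $T_n$. By Proposition 5.1, it does not do so for $n_0\le n<\tau$. So its $n_0$-th return to $A$ takes at least $\tau$ steps and has infinite mean. By Kac's lemma, this mean is at most $n_0/m(A)$, a contradiction.

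*Step 2: a maximal invariant set.*

Suppose that the $n$-point motion has an invariant distribution carried by tuples of distinct points. Step 1 gives $n\,\nu_M(U)\le1$. Let $N\ge2$ be the largest such $n$, and let $K\subset M^N$ be the support of such a distribution. It is $G^+$-invariant, and each of its tuples lies in one leaf.

By Step 1, no tuple of $K$ has two coordinates in a set $g^{-1}U$ with $g\in G^+$. These open sets cover $M$. Thus the coordinates are distinct, and Proposition 4.1 applies to $K$. By compactness of $D$, we can also fix $r\le r_0$ such that
$$\text{no tuple of }K\text{ has two coordinates in a ball }B(y,r),\ y\in D.\tag{6.1}$$

*Step 3: capturing a coordinate.*

We claim the following. Let $y\in D$, and let $z\in K$ lie in the leaf of $y$. Then there are $y'\in D$ and a continuous map $\Psi:M\to M$, sending leaves into leaves and $K$ into $K$, such that
$$\Psi\big(B(y,r)\big)\subset B(y',r)\qquad\text{and}\qquad\Psi(z_j)\in B(y',r)\ \text{ for some }j.\tag{6.2}$$

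Let $\mathcal Y$ be the closed set of all $(z,y)\in K\times M$ lying in one leaf. Start the $(N+1)$-point motion from any point of $\mathcal Y$. Its Cesàro laws are tight, and any limit is invariant. By maximality of $N$, this limit is carried by $\bigcup_j\{y=z_j\}$. Its last marginal is $\nu_M$.

By (5.1), every $G^+$-orbit in $\mathcal Y$ therefore meets the relative interior $\mathcal T$ of
$$\{y\in D,\ \min_j\rho(y,z_j)<r\}.$$

Choose $n_1$ such that $\eta_n\le1$ for $n\ge n_1$. Let $\varsigma$ be the first $n\ge n_1$ with $\psi_{T_n}(z,y)\in\mathcal T$. Lemma 2.2, applied to the preimages under $p$, gives $\mathbb E\varsigma<\infty$. Since $\mathbb E\tau=\infty$, the event $\{\varsigma<\tau\}$ has positive probability. Almost every realization of $\psi_{T_\varsigma}$ on this event satisfies (6.2).

*Step 4: conclusion.*

Fix $y^0\in D$, with leaf $L$. Enumerate as $z^1,z^2,\dots$ the set $\mathcal C$ of Proposition 4.1. Set $h_0=\mathrm{id}$. Given $h_{k-1}$ and $y^{k-1}$, apply Step 3 to $y^{k-1}$ and $h_{k-1}(z^k)$. This gives $y^k$ and $\Psi_k$, and we set $h_k=\Psi_k\circ h_{k-1}$.

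The open sets $L\cap h_k^{-1}(B(y^k,r))$ increase with $k$. Their union $O$ contains a coordinate of every $z^k$. By (6.1), it contains at most one coordinate of any tuple of $K$. This contradicts Proposition 4.1. □

### 6.2 The other implications

*Semi-group and skeleton.* Let $m$ be invariant for $Q_T$. Then $T^{-1}\int_0^TmQ_t\,dt$ is invariant for the semi-group. If $\mathbb R^d$ is weakly confluent, then $mQ_t(\Delta)=1$ for some $t<T$. Hence $m=mQ_T$ is carried by $\Delta$, and $m=\nu_\Delta$ by Lemma 2.1. The converse is clear. So both forms of (b) are equivalent to weak confluence, and Section 6.1 proves (a)⇒(b).

*(b)⇒(d).* Let $\mu^t$ be the conditional law of $X_0$ given the increments of $W$ on $[-t,0]$. It is the image of $\nu$ under the flow on this interval. It converges a.s. to the conditional law $\mu$ given all past increments. Thus
$$(\nu\otimes\nu)Q_t=\mathbb E[\mu^t\otimes\mu^t]\longrightarrow\mathbb E[\mu\otimes\mu].$$
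The limit is invariant. It equals $\nu_\Delta$ exactly when $\mu$ is a.s. a Dirac mass, which is (d).

*(d)⇒(c).* By the last display, the difference of two solutions tends to $0$ in probability under the initial law $\nu\otimes\nu$. The same then holds under $P_1(x,\cdot)\otimes\nu\ll\nu\otimes\nu$. Compare $X^x$ and $X^y$ with a third solution, started at time $1$ from an independent point of law $\nu$.

*(c)⇒(b).* This is dominated convergence.

*(c)⇒(a).* We use Pesin's formula on $\mathbb R^d$ [6, Theorem 3.8]. It concerns i.i.d. random $C^2$ diffeomorphisms with an absolutely continuous invariant distribution. It requires logarithmic moment bounds, on unit balls, for the first two derivatives of the maps and of their inverses. For the time-one maps, these follow from (2.1). The formula states that the sum of the positive exponents equals
$$\sup_\xi\lim_n\frac1n\,\mathbb E\,H_\nu\Big(\bigvee_{k<n}\varphi_k^{-1}\xi\Big),$$
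where $\xi$ runs over the finite Borel partitions.

Let $X,X'$ start from $\nu\otimes\nu$. By (c) and Lusin's theorem, $\mathbb P(\xi(X_k)\ne\xi(X'_k))\to0$. The expectation above is the entropy of $(\xi(X_k))_{k<n}$ given $(W,X'_0)$. It is at most $\sum_{k<n}H(\xi(X_k)\,|\,\xi(X'_k))$, which is $o(n)$ by Fano's inequality. Hence $\lambda\le0$. □

## 7 Proof of Theorem 3.2

### 7.1 A negative exponent

Assume $\lambda<0$. By (2.1), for $T$ large and then $r$ small, the logarithm of the Lipschitz constant of $\varphi_T$ on the Euclidean ball of radius $r$ around $X_0\sim\nu$ has negative mean. Apply the ergodic theorem along the times $nT$, and use (2.1) in between. A.s., a ball of random positive radius around $X_0$ shrinks exponentially. So some deterministic ball $U$ satisfies $\mathbb P(\operatorname{diam}\varphi_t(U)\to0)=c>0$.

By Theorem 3.1, the Cesàro laws of any pair converge to $\nu_\Delta$. The event $\{X^x_t-X^y_t\to0\}$ thus has probability at least $c\,\nu(U)$, for all $x,y$. By the Markov property and Lévy's zero-one law, it has probability $1$.

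### 7.2 A zero exponent

The case $\lambda>0$ is covered by Theorem 3.1. Assume now that $\lambda=0$.

*Step 1: a critical subbundle.* Quotienting repeatedly by minimal foliations gives a finite tower from $\mathbb R^d$ to a point. At each level choose $E$ as in Section 5. Let $0=E^0\subset E^1=E\subset E^2\subset\cdots\subset T\mathcal F$ be its bracket flag.

The bracket is an equivariant surjection $E\otimes(E^j/E^{j-1})\to E^{j+1}/E^j$. Hence $\lambda(E^j/E^{j-1})\le j\,\lambda(E)$. These quotients, over all levels, are the diagonal blocks of $\nabla\varphi_t$. The top exponent of a block triangular cocycle is the largest exponent of its diagonal blocks [10]. So $\lambda(E)=0$ at some level. We fix this level, where $\kappa=0$.

Let $\gamma:[0,1]\to\hat D$ be a smooth curve such that $p\circ\gamma$ is tangent to $E$ and has unit speed. Fix $s\in(0,1)$, and put $x=\gamma(s)$, $y=p(x)$ and $v=(p\circ\gamma)'(s)$.

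*Step 2: expansion with bounded distortion.* Set
$$\xi_k=\log\Gamma_k+\sup_n\log\Xi_{k,n},\qquad\Theta_n=\sum_{k=1}^ne^{3\xi_k}\|A_{k-1}\|.$$
Let $0=n_0<n_1<\cdots$ be the indices $n$ with $X^x_{T_n}\in\hat D$, and put $\zeta_i=\sum_{n_{i-1}<k\le n_i}(1+\xi_k)$. By Lemmas 2.2, 5.1 and 5.2 and Hölder's inequality, $\zeta_i$ has bounded conditional moments given $\mathcal G_{n_{i-1}}$. The martingale $Z'_i=Z_{n_i}-Z_0$ satisfies the assumptions of Lemma 5.4.

Let $\tau_j$ be its first passage time above $j\ge1$, with $\tau_0=0$. Put $Y_j=\sum_{\tau_{j-1}<i\le\tau_j}e^{3\zeta_i}$. By Lemma 5.4, $\mathbb P(\tau_j-\tau_{j-1}>u^{12})\le Cu^{-2}$. A union bound over the first $u^{12}$ terms then gives $\mathbb P(Y_j>e^u)\le Cu^{-2}$.

For $n=n_{\tau_J}$ we have $\|A_n\|\ge e^{J-2C_0}$, and
$$\Theta_n\le C\sum_{j\le J}e^jY_j\le C\|A_n\|\sum_{j\le J}e^{j-J}Y_j.$$
The last sum is bounded in probability, uniformly in $J$. Together with Lemma 5.2, this gives a constant $C_2$ such that, with probability at least $1/2$,
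$$\Theta_n\le C_2\|A_n\|\qquad\text{and}\qquad|A_nv|\ge\|A_n\|/C_2.\tag{7.1}$$
By Fatou's lemma, with probability at least $1/2$, (7.1) holds for infinitely many $J$.

For such a $J$, apply Lemma 5.5 with $b_k=e^{\xi_k}$, $c_m=1$ and $r_J=\delta/(4C_2\|A_n\|)$. On $|s'-s|<r_J$, the curve $\psi_{T_n}(p\gamma(s'))$ has length $O(\delta)$. Its velocity, read in the frame of $E$, is $A_nv+O(\delta+r_J)\|A_n\|$. Fix $\delta$ small. For large $J$, the distance from this curve to $y_n$ at parameter $s'$ is then at least $c|s'-s|\,\|A_n\|$.

Since $X^x_{T_n}\in\hat D$ and $p$ is uniformly continuous near $\hat D$, we obtain
$$\big|\varphi_{T_n}(\gamma(s'))-\varphi_{T_n}(\gamma(s))\big|\ge c'>0\qquad\text{for }r_J/2<|s'-s|<r_J.\tag{7.2}$$
Here $c'$ does not depend on $J$, while $r_J\to0$ and $T_n\to\infty$.

*Step 3: conclusion.* Suppose that the diffusion is pathwise confluent. By Fubini's theorem, a.s., $\varphi_t(\gamma(s'))-\varphi_t(\gamma(0))\to0$ for almost every $s'$. By Egorov's theorem and Lebesgue's density theorem, a.s., almost every $s$ belongs to a set on which this convergence is uniform, and is a density point of that set. By Fubini's theorem again, some fixed $s$ has this property a.s. This contradicts (7.2). □
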